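# THE INTERDEPENDENCY ERROR OF THE NON-INTRUSIVE STRATIFIED RESAMPLER: COUNTEREXAMPLES AND SHARP BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-intrusive stratified resampler of Gobet, Liu and Zubelli solves a dynamic programming equation with $N$ dates by local regressions of dimension $D$, all fed by the same $M$ root paths. For bounded Lipschitz equations and a norm-stable sampling measure, its quadratic sampling error was announced to be $O(D\log M/M)$, for any number of strata and any representation of the flow. We show that this estimate fails in that generality, and we find what replaces it. For the one-step scheme with $N\ge3$, the worst-case sampling error is $\min(1,D^{N-1}/M)$, up to factors independent of $D$ and $M$. For the multi-step scheme, the number of root paths needed in the worst case, uniformly in $N$, is $\exp(\Theta(\sqrt D))$. The failure already occurs for piecewise linear regression on congruent cubes under the uniform distribution. The counterexamples use flows in which the same noise serves at two dates. Flows driven by separate independent innovations are not affected.

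**Key words.** dynamic programming, regression Monte Carlo, stratification, common random numbers, lower bounds

**AMS subject classifications.** 62G08, 62G09, 65C05, 93E24

## 1. Introduction

Let $X$ be a Markov chain, and consider the equation
$$Y_N=g_N(X_N),\qquad Y_i=\mathbb E\left[g_i(Y_{i+1:N},X_{i:N})\mid X_i\right]=y_i(X_i),\quad 0\le i<N. \tag{1.1}$$
Gobet, Liu and Zubelli [5] proposed to compute the functions $y_i$ from only $M$ observed paths. They write the flow as $X_j^{i,x}=\theta_{i,j}(x,U)$ and extract the random sources $U^1,\dots,U^M$ from the data. These sources are replayed from every date and from each of $K$ strata, and a regression of dimension $D$ is performed in each stratum. This is the non-intrusive stratified resampler (NISR).

All the regressions share the same sources, which creates an *interdependency error*. The main results of [5] (Theorems 3.4 and 4.1 and their corollaries; we refer throughout to the preprint version) state that it is harmless:
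$$\text{quadratic error}\ \lesssim\ \text{approximation error}+\frac{D\log M}{M},\qquad\text{uniformly in }K. \tag{1.2}$$
The constant depends on $N$ for the one-step scheme, but not for the multi-step scheme used for backward stochastic differential equations.

We ask for the best estimate that holds uniformly in $K$. It is not (1.2). Inequality (3.7) of [5] applies a deviation bound for the regression space of one stratum to $M$ points which, after a transition, may lie in $M$ different strata. We show that this gap cannot be closed under the stated assumptions. Our results, for bounded Lipschitz equations with a norm-stable sampling measure, are as follows.

- **A bound uniform in $K$ does exist**, for any random source and without the factor $\log M$ (Theorem 3.1). The sampling term is $D^{N-1}/M$ for the one-step scheme with fixed $N\ge2$. It is $e^{O(\sqrt D)}/M$ for the multi-step scheme, uniformly in $N$.
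- **The one-step bound cannot be improved.** For $N\ge3$, the worst-case error is of order $\min(1,D^{N-1}/M)$ for all $D\ge1$ and $M\ge2$ (Theorem 5.1). The local dimensions multiply from one date to the next.
- **Well-conditioned regressions do not restore (1.2).** Take affine functions on cubes of $[0,1)^d$, with $d$ and $M/d$ large. The one-step error can still be of order $\min(1,d^{N-1}/M^2)$. For every $N\ge\sqrt d$, the multi-step error can be at least $1/64$ as long as $M\le e^{c\sqrt d}$ (Theorem 4.1).

The mechanism is the following. One root path leaves a trace of size about $1/M$ in some strata of negligible mass. Each backward regression multiplies this trace by about $\sqrt D$ at a special point. The same root path, replayed from date $0$, then visits that point.

The lower bounds concern the algorithm and are not information-theoretic. They use very many strata and coefficients that are discontinuous in space. They do not apply to Examples 2.1–2.4 of [5], for which (1.2) holds (Remark 3.4). The one-step lower bound does apply to time-homogeneous chains when one pool of innovations is reused at every date (Remark 5.2).

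With independent simulations for each date and stratum, an estimate of type (1.2) is proved in [6]. Analyses of regression schemes with a single sample, such as [2, 10], pay for the complexity of the global space, whose dimension here is $KD$. The look-ahead bias studied in [13] is also measured by the global dimension. Glasserman and Yu [4] obtain exponential sample sizes for a different reason, the growth of moments of global polynomials.

The closest construction to ours is that of Wang, Foster and Kakade [12] in offline reinforcement learning, and we borrow from it the gain of $\sqrt D$ per step. Their gain occurs at states outside the support of the data. In our examples the sampling measure is invariant for the chain, and the effect comes from the shared sources. Our upper bound combines replace-one stability [1] with the leverage identities of [3, 9].

Section 2 fixes the setting and Section 3 proves the upper bound. Section 4 gives the counterexamples on cubes, and Section 5 modifies them to reach the exact one-step rate. Two lemmas on least squares are proved in the Appendix.

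## 2. Setting and the general algorithm

### 2.1. Equations and assumptions

The chain takes values in a Borel subset of a Euclidean space. Started from $x$ at date $i$, it is represented as $X^{i,x}_j=\theta_{i,j}(x,U)$, with known measurable maps $\theta_{i,j}$. We consider the two forms of (1.1) treated in [5].

- **(OS)** One-step: $g_i=g_i(y_{i+1},x_{i:N})$ is $L$-Lipschitz in $y_{i+1}$.
- **(MDP)** Multi-step: $g_i=g_N(x_N)+\frac1N\sum_{j=i+1}^Nf_j(y_j,x_{j:N})$, where $f_j$ is $L$-Lipschitz in $y_j$.

The Lipschitz constant of $g_i$ in $y_j$ is thus at most $L_{ij}:=L1_{j=i+1}$ for (OS), and $L_{ij}:=L/N$ for (MDP).

**Assumption 2.1** (Root sample). *We have $M\ge2$ independent copies $U^1,\dots,U^M$ of $U$, recovered from the observed paths.*

**Assumption 2.2** (Bounds). *There are known constants $B_i\le R$ such that $|y_i|\le B_i$, and $|g_i|\le R$ whenever its arguments satisfy $|y_j|\le B_j$.*

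**Assumption 2.3** (Norm-stability). *There are a probability measure $\nu$ and a constant $C_\nu$ such that*
$$\int\mathbb E\big[\varphi^2(X^{i,x}_j)\big]\nu(dx)\le C_\nu|\varphi|_\nu^2$$
*for all measurable $\varphi$, with $j=i+1$ for (OS) and all $j>i$ for (MDP).*

Here $|\cdot|_\nu$ is the $L^2(\nu)$ norm. The hypotheses of [5] imply these three assumptions.

### 2.2. The algorithm

Let $\mathcal H_1,\dots,\mathcal H_K$ partition the state space, and let $\nu_k$ be $\nu$ conditioned on $\mathcal H_k$. Let $\mathcal L_k$ be a vector space of functions on $\mathcal H_k$, of dimension at most $D$. For each date $i$ and stratum $k$, draw a *design* $\xi_{i,k,1},\dots,\xi_{i,k,M}$ with law $\nu_k$. All these points are independent of each other and of the sources.

Set $y_N^{(M)}=g_N$. For $i=N-1,\dots,0$, define
$$S_i^{(M)}(x,u)=g_i\big(y^{(M)}_{i+1}(x_{i+1}),\dots,y^{(M)}_N(x_N),x_{i:N}\big),\qquad x_j=\theta_{i,j}(x,u).$$
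On $\mathcal H_k$, the function $y_i^{(M)}$ is the truncation to $[-B_i,B_i]$ of a measurably chosen minimizer of
$$\varphi\in\mathcal L_k\ \longmapsto\ \sum_{m=1}^M\big|S_i^{(M)}(\xi_{i,k,m},U^m)-\varphi(\xi_{i,k,m})\big|^2 .$$
This is Algorithm 1 of [5]. The quadratic error and the approximation error are
$$\mathcal E_i=\mathbb E\,|y_i^{(M)}-y_i|^2_\nu,\qquad T=\max_{i<N}\sum_k\nu(\mathcal H_k)\inf_{\varphi\in\mathcal L_k}|y_i-\varphi|_{\nu_k}^2 .$$

A problem is *normalized* if Assumptions 2.1–2.3 hold with $L=C_\nu=R=B_i=1$, and $T=0$. It is *cubic of dimension $d$* if $\nu$ is uniform on $[0,1)^d$, the strata are congruent cubes, and $\mathcal L_k$ is the space $\mathbf{LP}_1$ of affine functions, so that $D=d+1$.

We write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3. Convergence analysis for an arbitrary random source

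### 3.1. Main result: error estimate

Let $x\in\mathcal H_k$, and let $\xi_1,\dots,\xi_M$ be the design of this stratum at a given date. The *leverage* of $x$ is
$$h(x)=\sup_{\varphi\in\mathcal L_k}\frac{\varphi(x)^2}{\varphi(x)^2+\sum_l\varphi(\xi_l)^2}\qquad(0/0=0).$$
For an independent point $\xi\sim\nu$, put
$$\pi=\mathbb P(h(\xi)>1/2),\qquad \rho=\sqrt\pi+\sqrt{2D}/M .$$
Lemma 3.3(b) below gives $\rho\le\sqrt{8D/M}$ in all cases.

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold and put $\kappa=L\sqrt{C_\nu}$. Let $\lambda_p=\kappa^p1_{p\le N-1}$ for (OS) and $\lambda_p=\kappa^p/p!$ for (MDP). Then, for every $i$,*
$$\sqrt{\mathcal E_i}\le\Big(2\sqrt T+7R\sqrt{D/M}\Big)\sum_{p\ge0}2^p\lambda_p+14R\rho\sum_{p\ge1}(8D)^{(p-1)/2}\lambda_p. \tag{3.1}$$

The last term is the interdependency error. For a cubic problem with $M\ge Cd$, Lemma 4.2(a) shows that $h\le8d/M\le1/2$ with probability at least $1-2e^{-cM}$. In that case $\rho^2\le Cd/M^2$. Summing the series gives the following bounds.

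**Corollary 3.2.** *Under Assumptions 2.1–2.3, for $N\ge2$, one has $\mathcal E_i\le C'(T+R^2\varepsilon)$, with $\varepsilon$ as in the table. The constant $C'$ depends only on $(N,\kappa)$ for (OS), and only on $\kappa$ for (MDP).*

| | any strata and spaces | cubic problem, $M\ge Cd$ |
|---|---|---|
| (OS) | $D^{N-1}/M$ | $D/M+D^{N-1}/M^2$ |
| (MDP) | $(D+e^{6\kappa\sqrt D})/M$ | $D/M+e^{6\kappa\sqrt D}/M^2$ |

### 3.2. Proof of Theorem 3.1

We use the following facts, proved in Appendix A.1. Let $h^{(l)}$ be the leverage computed without $\xi_l$.

**Lemma 3.3.** *Fix a stratum $k$. There are weights $w_l(x)$, depending only on $x$ and the design and vanishing when $h(x)>1/2$, with the properties below. In (b)–(d), weights and leverages are evaluated at an independent point $\xi\sim\nu_k$.*

*(a) If $h(x)\le1/2$, every least squares fit of responses $s_1,\dots,s_M$ takes the value $\sum_lw_l(x)s_l$ at $x$.*

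*(b) For each $m$, $\sum_lw_l^2\le2h\le2h^{(m)}$ and $\mathbb Eh^{(m)}\le D/M$. Moreover, $\mathbb P(h>1/2)\le2D/M$ and $\mathbb Ew_m^2\le2D/M^2$.*

*(c) For $f\in L^2(\nu_k)$,*
$$\Big\|\sum_lw_lf(\xi_l)\Big\|_2\le2|f|_{\nu_k},\qquad \Big\|1_{h\le1/2}\Big(\sum_lw_lf(\xi_l)-f(\xi)\Big)\Big\|_2\le2\inf_{\varphi\in\mathcal L_k}|f-\varphi|_{\nu_k}.$$

*(d) If $\phi_1,\dots,\phi_M$ are deterministic functions bounded by $R$, with average $\bar\phi$, then*
$$\Big\|\sum_lw_l(\phi_l-\bar\phi)(\xi_l)\Big\|_2\le2R\sqrt{D/M}.$$

In the rest of the proof, $\xi\sim\nu$ is independent of everything else. Let $\Lambda$ be the strictly upper triangular matrix with entries $\sqrt{C_\nu}L_{ij}$, $0\le i<j\le N-1$. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. Counting increasing sequences of dates gives $\Lambda^p\mathbf 1\le\lambda_p\mathbf 1$.

**Step 1: influence of a set of sources.** For $J\subset\{1,\dots,M\}$, define backward in $i\le N-1$
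$$\Delta_i^J(x)=2R\,1_{h(x)>1/2}+2R\sum_{l\in J}|w_l(x)|+\sum_{j=i+1}^{N-1}L_{ij}\sum_{l\notin J}|w_l(x)|\,\Delta_j^{J\cup\{l\}}\big(\theta_{i,j}(\xi_l,U^l)\big).$$
Here $(\xi_l)$ is the design of date $i$ in the stratum of $x$. Backward induction gives two properties.

1. The function $\Delta_i^J$ depends only on $(U^l)_{l\notin J}$ and on the designs of dates $\ge i$.
2. If the designs are fixed and two root samples agree outside $J$, the corresponding values of $y_i^{(M)}(x)$ differ by at most $\Delta_i^J(x)$.

For the second property, use Lemma 3.3(a) and the fact that the two samples also agree outside $J\cup\{l\}$. Enlarging $J$ in the recursion makes each function independent of the point at which it is evaluated.

Put $\omega_i(r)=\max_{|J|\le r}\|\Delta_i^J(\xi)\|_2$. Fix $J$ with $|J|\le r$, fix $j>i$, and take $x=\xi$. Write $V_l=\Delta_j^{J\cup\{l\}}(\theta_{i,j}(\xi_l,U^l))$. The point $\xi_l$ has law $\nu$, and $\xi_l$, $U^l$, $\Delta_j^{J\cup\{l\}}$ are independent. Assumption 2.3 therefore gives $\mathbb EV_l^2\le C_\nu\omega_j(r+1)^2$.

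Given the stratum of $\xi$, the variables $h^{(l)}$ and $V_l$ are independent. By the Cauchy–Schwarz inequality and Lemma 3.3(b),
$$\mathbb E\Big(\sum_{l\notin J}|w_l|V_l\Big)^2\le2\sum_{l\notin J}\mathbb E\big[h^{(l)}V_l^2\big]\le2DC_\nu\,\omega_j(r+1)^2 .$$
Hence $\omega(r)\le2Rr\rho\,\mathbf 1+\sqrt{2D}\,\Lambda\,\omega(r+1)$ for $r\ge1$. Iterating, and using $t+1\le2^t$, we get
$$\omega(1)\le2R\rho\sum_{t\ge0}(8D)^{t/2}\Lambda^t\mathbf 1. \tag{3.2}$$

**Step 2: error along a resampled path.** Put $e_j=\sqrt{\mathcal E_j}$. Let $\tilde y_j$ be the output obtained when $U^m$ is replaced by an independent copy. Then
$$|y_j^{(M)}-y_j|\le|\tilde y_j-y_j|+\Delta_j^{\{m\}},$$
and both functions on the right are independent of $(\xi,U^m)$. So, when $L_{ij}\neq0$,
$$\big\|(y_j^{(M)}-y_j)(\theta_{i,j}(\xi,U^m))\big\|_2\le\sqrt{C_\nu}\,\big(e_j+\omega_j(1)\big). \tag{3.3}$$

**Step 3: propagation.** Let $\phi_m=S_i^{(M)}(\cdot,U^m)$. These functions are independent of the designs of date $i$. On $\{h(\xi)>1/2\}$ the error at $\xi$ is at most $2R$. Elsewhere it is at most the absolute value of
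$$\sum_lw_l(\phi_l-\bar\phi)(\xi_l)+\sum_lw_l(\bar\phi-y_i)(\xi_l)+\Big(\sum_lw_ly_i(\xi_l)-y_i(\xi)\Big).$$
Apply Lemma 3.3 conditionally on the $\phi_m$ and on the stratum of $\xi$. This gives
$$e_i\le(2\sqrt2+2)R\sqrt{D/M}+2\|(\bar\phi-y_i)(\xi)\|_2+2\sqrt T .$$

If each $y^{(M)}_j$ is replaced by $y_j$, then $\bar\phi(x)$ becomes an average of $M$ independent variables, bounded by $R$ and with mean $y_i(x)$. By (3.3),
$$\|(\bar\phi-y_i)(\xi)\|_2\le R/\sqrt M+\big(\Lambda(e+\omega(1))\big)_i .$$
Thus $e\le a\mathbf 1+2\Lambda(e+\omega(1))$, with $a=2\sqrt T+7R\sqrt{D/M}$. Since $\Lambda$ is nilpotent,
$$e\le a\sum_{p\ge0}(2\Lambda)^p\mathbf 1+\sum_{s\ge1}(2\Lambda)^s\omega(1).$$
After inserting (3.2), the coefficient of $\Lambda^p\mathbf 1$ in the second sum is
$$2R\rho\sum_{s=1}^p2^s(8D)^{(p-s)/2}\le14R\rho\,(8D)^{(p-1)/2}.$$
This proves (3.1). ∎

**Remark 3.4.** Suppose that $U$ consists of independent innovations $U_0,\dots,U_{N-1}$, and that $\theta_{i,j}$ involves only $U_i,\dots,U_{j-1}$. Examples 2.1–2.4 of [5] can be written in this way. Then $y_j^{(M)}$ is independent of $\theta_{i,j}(\cdot,U^m)$, so (3.3) holds without $\omega_j(1)$. The last term of (3.1) disappears.

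## 4. Lower bounds for piecewise linear regression on cubes

### 4.1. Main result: counterexamples

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for $M\ge Cd$.*

*(i) If $N\ge3$ and $d\ge CN$, some normalized cubic (OS) problem of dimension $d$ satisfies*
$$\mathcal E_0\ge\tfrac14\min\big(1,(cd)^{N-1}/M^2\big).$$

*(ii) If $d\ge C$ and $N\ge\sqrt d$, some normalized cubic (MDP) problem of dimension $d$ satisfies*
$$\mathcal E_0\ge\tfrac1{64}\min\big(1,e^{c\sqrt d}/M^2\big).$$

*In both examples $y_i\equiv0$, the measure $\nu$ is invariant, and $U$ is a function of the root path. Moreover, $\theta_{j,k}(\theta_{i,j}(x,u),u)=\theta_{i,k}(x,u)$ for all $i\le j\le k$.*

These bounds match the second terms in the last column of Corollary 3.2, up to the value of $c$. All hypotheses of [5] hold, including the covering assumption, by [5, Proposition 3.3].

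Take $M=d^2$, with $N=5$ in (i) or $N=d$ in (ii). The error then stays bounded away from zero as $d\to\infty$, while Corollaries 3.1 and 4.1 of [5] would bound it by $O(\log d/d)$. Theorems 3.4 and 4.1 of [5], which imply those corollaries, therefore need a further hypothesis.

The slack in the a priori bounds $B_i=1$ plays no role. One can adjoin an absorbing stratum of mass $1/2$ on which $y_i\equiv1$. This makes the bounds exact and halves the error.

### 4.2. Regression on one cube

Let $Z,Z_1,Z_2,\dots$ be independent and uniform on $[-\sqrt3,\sqrt3)^d$. Put
$$\Phi=(1,Z),\quad\Phi_l=(1,Z_l),\quad\hat\Sigma=\frac1M\sum_{l=1}^M\Phi_l\Phi_l^\top,\quad A_l=1\{\operatorname{sgn}Z_l\cdot\operatorname{sgn}Z>0\},$$
where signs are taken coordinatewise. Note that $|\Phi|\le2\sqrt d$. For $s\in\mathbb R^M$, write $|s|_M^2=\frac1M\sum_ls_l^2$. The next lemma is proved in Appendix A.2.

**Lemma 4.2.**

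*(a) For each $\delta\in(0,1]$ there is $c_\delta>0$ such that $\mathbb P(\|\hat\Sigma-I\|>\delta)\le2e^{-c_\delta M}$ whenever $M\ge d/c_\delta$.*

*(b) One has $\mathbb P(|\Phi|<\sqrt{d/3})\le e^{-cd}$ and, for $k\ge1$,*
$$\mathbb P\Big(\sum_{l\le k}A_l\,\Phi\cdot\Phi_l<k\sqrt d/10\Big)\le e^{-cd}+e^{-ck}.$$

*(c) For $u\in\mathbb R^{d+1}\setminus\{0\}$ and $t>0$, $\mathbb P(|\Phi\cdot u|\le t|u|)\le4t$.*

*(d) Let $\Phi,\Phi_1,\dots,\Phi_M$ be arbitrary vectors with $\|\hat\Sigma-I\|\le\delta\le1/2$. For all $s,s^*\in\mathbb R^M$, the linear least squares fit of $s$ has at $\Phi$ a value at least*
$$\frac1M\sum_ls_l^*\,\Phi\cdot\Phi_l-2|\Phi|\big(\delta|s^*|_M+|s-s^*|_M\big).$$

### 4.3. The construction

Let $I_1,\dots,I_n$, with $n\ge2$, be consecutive nonempty intervals that partition $\{1,\dots,P\}$, where $P\le N-1$. Let $v_1,\dots,v_n\in(0,1]$. Let $Q$ be a large even integer, chosen last.

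**Strata.** Expand the coordinates of $x\in[0,1)^d$ in base $Q$. The $d$ digits of a given rank form a vector.

- The parity of the first entry of rank $1$ defines a *sign* $\epsilon(x)\in\{-1,1\}$.
- The vector of rank $2$ is the *label* $a(x)$.
- The vector of rank $P+3-j$ is the *layer* $b_j(x)$, for $1\le j\le P$.

For a layer $b$, let $\sigma(b)\in\{-1,1\}^d$ have entry $+1$ where the digit is at least $Q/2$. The strata are the cubes of side $Q^{-(P+1)}$. A stratum fixes the sign, the label and all the layers except $b_1$.

**Chain.** Let $\tau$ shift the layers cyclically, $b_j(\tau x)=b_{j+1}(x)$, and leave the other digits unchanged. This bijection preserves the uniform law $\nu$. Let $U=(W,W')\sim\nu\otimes\nu$, and set
$$\theta_{0,1}(x,U)=W,\qquad\theta_{i,i+1}(x,U)=\tau x\quad(1\le i\le N-2),$$
$$\theta_{N-1,N}(x,U)=\begin{cases}W'&\text{if }x=\tau^{N-2}W,\\ W&\text{otherwise.}\end{cases}$$
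The other maps $\theta_{i,j}$ are defined by composition.

From date $0$, the path is $(x,W,\tau W,\dots,\tau^{N-2}W,W')$, which reveals $U$. From a fixed point at a later date, the path follows $\tau$ and almost surely ends at $W$. Every path is therefore Markov with the same transitions: the first and last steps are independent draws from $\nu$, and the other steps apply $\tau$. In effect, each path reads the random numbers $W,W'$ from the beginning, as it needs them.

From now on we use *moving coordinates*: a state $x$ at a date $1\le j\le N-1$ is represented by $\tau^{-(j-1)}x$. Paths are then constant between dates $1$ and $N-1$. At a date $j\le P$, a stratum fixes the sign, the label and all the layers except $b_j$.

The *local coordinate* $Z$ of a state is its position in its actual cube, rescaled to $[-\sqrt3,\sqrt3)^d$. At date $j\le P$ it satisfies $\operatorname{sgn}Z=\sigma(b_j)$.

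**Equation.** Set $F(x,w)=\epsilon(w)$ if the following three conditions hold, and $F(x,w)=0$ otherwise.

1. $a(x)=a(w)$.
2. Each $I_t$, $t\le n$, contains exactly one index $j$ with $b_j(x)\ne b_j(w)$.
3. For $t<n$, this index satisfies $\sigma(b_j(x))\cdot\sigma(b_j(w))>0$.

These conditions do not involve $\epsilon(w)$, so $\int F(x,w)\nu(dw)=0$ for every $x$.

For (OS), take $n=P=N-1$ and $I_t=\{t\}$. Set
$$g_N=0,\qquad g_{N-1}=F(x_{N-1},x_N),\qquad g_{t-1}=|y_t|\wedge v_t\quad(1\le t\le n),$$
and put $\beta_1=\dots=\beta_{n+1}=1$.

For (MDP), take a further interval $I_{n+1}\subset\{P+1,\dots,N-1\}$. Set $g_N=0$ and
$$f_j=|y_j|\wedge v_t\quad(j\in I_t,\ t\le n),\qquad f_j=F(x_{N-1},x_N)\quad(j\in I_{n+1}),$$
with $f_j=0$ at the remaining dates. Put $\beta_t=|I_t|/N$.

In both cases $y_i\equiv0$ and the problem is normalized. Almost surely, the $l$-th path of every regression at a date $\ge1$ ends at $W^l$.

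### 4.4. Proof of Theorem 4.1

**Step 1: the points on which $y_0^{(M)}$ depends.** Fix a root index $m$. We define *probes* $(\zeta,j)$ and their *histories* recursively.

- For $1\le j\le P$, the pair $(W^m,j)$ is a probe with empty history.
- Let $(\zeta,j)$ be a probe, and let $\xi_1,\dots,\xi_M$ be the design of date $j$ in the stratum of $\zeta$. Each $(\xi_l,j')$ with $j<j'\le P$ is a probe. Its history is that of $(\zeta,j)$ together with $j$.

A probe has the same label as $W^m$, and the same layers outside its history. By induction, $\zeta$ has law $\nu$ and depends only on the sources and on the designs of dates before $j$. The local coordinates $Z,Z_1,\dots,Z_M$ of $\zeta,\xi_1,\dots,\xi_M$ at date $j$ are therefore independent and uniform, as in Lemma 4.2.

Let $\Omega$ be the event on which both of the following hold.

- The $2M$ points $W^l,W'^l$ have distinct labels.
- For every $m$ and every probe $(\zeta,j)$, all the corresponding design points satisfy $b_j(\xi_l)\ne b_j(W^m)$.

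The number of probes does not depend on $Q$, and each forbidden coincidence has probability $Q^{-d}$. Hence $\mathbb P(\Omega)\to1$ as $Q\to\infty$. On $\Omega$, the layers in which a probe differs from $W^m$ are exactly those in its history.

Call a probe $(\zeta,j)$ with $j\in I_t$ *live* if its history consists of exactly one date from each of $I_1,\dots,I_{t-1}$, and if $\sigma(b_r(\zeta))\cdot\sigma(b_r(W^m))>0$ at each of these dates $r$. The definitions give two equivalences.

- The probe $(\xi_l,j')$ is live if and only if $(\zeta,j)$ is live, $j'\in I_{t+1}$ and $A_l=1$.
- On $\Omega$, $F(\xi_l,W^l)\ne0$ if and only if $(\zeta,j)$ is live, $t=n$ and $l=m$.

The designs have full rank almost surely, so zero responses give a zero fit. Backward induction then shows that, on $\Omega$, the function $y_j^{(M)}$ vanishes on the stratum of every probe $(\zeta,j)$ that is not live. Consequently, on $\Omega$, the responses in the stratum of a live probe with $j\in I_t$ are
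$$s_l=\pm\beta_{n+1}1_{l=m}\qquad\text{if }t=n, \tag{4.1}$$
$$s_l=\frac{\beta_{t+1}A_l}{|I_{t+1}|}\sum_{j'\in I_{t+1}}\big(|y^{(M)}_{j'}(\xi_l)|\wedge v_{t+1}\big)\qquad\text{if }t<n. \tag{4.2}$$
On $\Omega$, the responses at date $0$ are the same in every stratum:
$$s_m=\frac{\beta_1}{|I_1|}\sum_{j\in I_1}\big(|y_j^{(M)}(W^m)|\wedge v_1\big). \tag{4.3}$$

Define the failure probabilities
$$q_t=\max\ \mathbb P\big(\Omega,\ (\zeta,j)\text{ is live},\ |y_j^{(M)}(\zeta)|<v_t\big),$$
where the maximum is over the probes with $j\in I_t$. Fix an absolute constant $\delta\le1/160$. Below, $\eta$ is a bound of the form $Ce^{-cd}$ for the exceptional probabilities in Lemma 4.2(a) and (b), valid for $M\ge Cd$.

**Step 2: the initial trace.** By (4.1), the fit at a live probe with $j\in I_n$ equals
$$\pm\beta_{n+1}M^{-1}\,\Phi\cdot u,\qquad u=\hat\Sigma^{-1}\Phi_m.$$
Outside an event of probability $\eta$, we have $|u|\ge\sqrt{d/3}/(1+\delta)\ge\sqrt d/2$. The vector $u$ is independent of $\Phi$. Lemma 4.2(c) gives
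$$q_n\le\eta+8\delta^{2n}\qquad\text{for}\quad v_n=\min\big(1,\delta^{2n}\beta_{n+1}\sqrt d/M\big). \tag{4.4}$$

**Step 3: amplification.** Consider a probe with $j\in I_t$ and $t<n$. Put $b=\beta_{t+1}v_{t+1}$ and $s_l^*=bA_l$. By (4.2) and Jensen's inequality,
$$\mathbb E\big[1_\Omega1_{\rm live}\,|s-s^*|_M^2\big]\le b^2q_{t+1}.$$
Apply Markov's inequality and Lemma 4.2(a),(b). On $\Omega\cap\{\text{live}\}$, outside an event of probability $\eta+\delta^{-2}q_{t+1}$, we have
$$|s-s^*|_M\le\delta b,\qquad\|\hat\Sigma-I\|\le\delta,\qquad\frac1M\sum_lA_l\,\Phi\cdot\Phi_l\ge\frac{\sqrt d}{10}.$$
By Lemma 4.2(d), the fit at the probe is then at least $b\sqrt d\,(1/10-8\delta)\ge b\sqrt d/20$. Thus
$$q_t\le\eta+\delta^{-2}q_{t+1}\qquad\text{for}\quad v_t=\min\big(1,\beta_{t+1}v_{t+1}\sqrt d/20\big). \tag{4.5}$$

Choose the $v_t$ as in (4.4) and (4.5). Then
$$q_1\le\delta^{-2(n-1)}(2\eta+8\delta^{2n})\le1/8$$
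as soon as $d\ge Cn$. If moreover $\beta_2,\dots,\beta_{n+1}\ge\beta$ and $\beta\sqrt d\ge20$, then
$$v_1\ge\min\big(1,(\delta^2\beta\sqrt d/20)^n/M\big). \tag{4.6}$$

**Step 4: date $0$.** Let $\tilde s_m$ be the right side of (4.3) multiplied by $1_\Omega$, and let $\bar s$ be the average of the $\tilde s_m$. These variables lie in $[0,\beta_1v_1]$ and are independent of the designs of date $0$.

Fix a stratum $k$ and an independent point $\xi\sim\nu_k$. Since constants belong to $\mathcal L_k$, the weights sum to one on $\{h\le1/2\}$. On $\Omega\cap\{h\le1/2\}$ we therefore have
$$|y_0^{(M)}(\xi)-\bar s|\le\Big|\sum_lw_l(\tilde s_l-\bar s)\Big|.$$
Lemma 3.3(b),(d) gives
$$\mathbb E|y_0^{(M)}(\xi)|\ge\mathbb E\bar s-4\beta_1v_1\sqrt{(d+1)/M}. \tag{4.7}$$

The probes $(W^m,j)$ with $j\in I_1$ are live. Hence
$$\mathbb E\bar s\ge\beta_1v_1(\mathbb P(\Omega)-q_1)\ge\tfrac34\beta_1v_1$$
for $Q$ large. For $M\ge256(d+1)$ we conclude that $\mathcal E_0\ge(\beta_1v_1)^2/4$.

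**Step 5: choice of parameters.** For (OS) we have $n=N-1$ and $\beta=\beta_1=1$, so (4.6) gives (i).

For (MDP), take
$$n=\Big\lfloor\frac{\delta^2\sqrt d}{80e}\Big\rfloor,\qquad|I_1|=\lceil N/4\rceil,\qquad|I_t|=\lceil N/(4n)\rceil\quad(2\le t\le n+1).$$
For $d\ge C$ and $N\ge\sqrt d$, these intervals use at most $N/2+n+1\le N-1$ dates, and the earlier conditions on $n$ hold. With $\beta=1/(4n)$ we have $\delta^2\beta\sqrt d/20\ge e$. Hence $v_1\ge\min(1,e^n/M)$. Since $\beta_1\ge1/4$, this proves (ii). ∎

## 5. The exact rate for the one-step equation

### 5.1. Main result: matching bounds

For general local spaces, two of the regressions can be made more sensitive. This turns the factor $M^{-2}$ of Theorem 4.1(i) into $M^{-1}$.

**Theorem 5.1.** *For each $N\ge3$ there are $c_N,C_N>0$ such that, for all $D\ge1$ and $M\ge2$,*
$$c_N\min\Big(1,\frac{D^{N-1}}M\Big)\le\sup\mathcal E_0\le C_N\min\Big(1,\frac{D^{N-1}}M\Big).$$
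*The supremum is over all normalized (OS) problems with $N$ dates, any finite stratification, and local spaces of dimension at most $D$.*

Every such space satisfies the covering assumption of [5] with exponent $O(D)$; see [5, Appendix A.1]. So (1.2) already fails for $N=3$. By Corollary 3.2, it holds for $N=2$.

### 5.2. Proof of Theorem 5.1

The upper bound follows from Corollary 3.2 and from $\mathcal E_0\le4$. For the lower bound, put
$$n=N-1,\qquad d=\min\big(D-1,\lfloor M^{1/n}\rfloor\big),$$
and let $d_0$ be a large integer depending only on $N$.

If $d<d_0$, then $\min(1,D^n/M)\le d_0^n/M$. It then suffices to use the chain of Section 4.3 with one stratum, constant regression functions, $g_0=\epsilon(x_1)$, and all other $g_i$ equal to zero. This gives $\mathcal E_0=1/M$.

Assume now that $d\ge d_0$. We have $M\ge d^n\ge d^2$ and $d\ge\frac12\min(D,M^{1/n})$. It is enough to prove that $\mathcal E_0\ge c_Nd^n/M$.

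**Step 1: the modified model.** Start from the (OS) model of Section 4.3. Add to the state a *clock* $\chi\in\mathbb Z/N\mathbb Z$ and a *flag* $\iota\in\{0,1\}$. Under $\nu$ the three components are independent, the clock is uniform, and the flag equals $1$ with probability
$$\alpha=d/(2M)\le1/(2d).$$
The map $\tau$ now also increments the clock, and it keeps the flag. The flow is defined as before, with $W,W'$ drawn from the new measure $\nu$. The function $F$ ignores the clock and the flag.

A stratum is a product of a cube, one clock value, and $\{0,1\}$. Its regression space is spanned by the $d+1$ components of $\gamma_\chi^{\,\iota}\,\Phi$, where
$$\gamma_n=4d^3M,\qquad\gamma_{n-1}=\sqrt{\delta M/(C_1d)},\qquad\gamma_\chi=1\ \text{ otherwise}.$$
The absolute constants $C_1$ and $\delta$ are fixed in Step 3. We take $v_n=1$, and we multiply $g_{n-1}$ by the flag of $x_{n-1}$. The problem is still normalized, with $y_i\equiv0$.

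Step 1 of Section 4.4 applies unchanged, except that (4.2) acquires the factor $\iota_l$ when $t=n-1$. Here $\iota_l$ is the flag of $\xi_l$.

Call $m$ *synchronized* if $W^m$ has clock $1$. Its probes at date $j$ then lie in strata whose actual clock is $j$. We add synchronization to the event defining each $q_t$. For $q_n$ we also add the condition that the probe is flagged. The local coordinates and flags of a probe and of its design points are all independent, and they are independent of synchronization.

For a given design, write
$$S=\sum_{\iota_l=0}\Phi_l\Phi_l^\top,\qquad S'=\sum_{\iota_l=1}\Phi_l\Phi_l^\top .$$
The number of flagged design points has mean $d/2$. By Chebyshev's inequality, it lies in $[d/4,d]$ with probability $1-O(1/d)$.

**Step 2: date $n$.** With probability $1-O(1/d)$, at most $d$ design points are flagged and $\iota_m=0$. In that case (4.1) shows that the fit at a flagged live probe is
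$$\pm\gamma_n\,\Phi\cdot u,\qquad u=(S+\gamma_n^2S')^{-1}\Phi_m .$$
The matrix $S'$ has size $d+1$ and rank at most $d$. Choose a unit vector $z\in\ker S'$ as a function of the flagged points only. Then $z\cdot\Phi_m=z^\top Su$, so
$$|u|\ge\frac{|z\cdot\Phi_m|}{\|S\|}\ge\frac{|z\cdot\Phi_m|}{4dM}.$$
Apply Lemma 4.2(c) twice. Outside an event of probability $8/d$, we have $|z\cdot\Phi_m|\ge1/d$ and $|\Phi\cdot u|\ge|u|/d$. The fit then has absolute value at least $1$. None of the exceptional events involves the flag of the probe, so
$$q_n=O(\alpha/d).$$

**Step 3: date $n-1$.** There is an absolute constant $C_1$ such that $\|S'\|\le C_1d$ with probability $1-O(1/d)$. Indeed, one can complete the at most $d$ flagged points to an independent sample of size $Cd$, and apply Lemma 4.2(a) with accuracy $1$.

Now fix $\delta\le1/160$ so small that $\sqrt{\delta/C_1}\ge520\,\delta$. For $d_0$ large we have $\gamma_{n-1}\ge1$. The empirical covariance matrix of this regression is
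$$\hat\Sigma+(\gamma_{n-1}^2-1)S'/M,$$
and it is within $2\delta$ of $I$ with probability $1-O(1/d)$.

Put $s^*_l=\iota_lA_l$. Restricted to the event that $\Omega$ holds and the probe is live and synchronized, the expectation of $|s-s^*|_M^2$ is at most $q_n$. On that event, outside a set of probability $O(1/d)$, the probe is unflagged and
$$|s^*|_M\le\sqrt{d/M},\qquad|s-s^*|_M\le\delta\sqrt{d/M},\qquad\sum_{\iota_l=1}A_l\,\Phi\cdot\Phi_l\ge\frac{d^{3/2}}{40}.$$
The second inequality follows from Markov's inequality and $d/M=2\alpha$. The third follows from Lemma 4.2(b), conditionally on the flags.

Apply Lemma 4.2(d) to the vectors $\gamma_{n-1}^{\,\iota_l}\Phi_l$, with accuracy $2\delta$. The fit at the probe is at least
$$\frac{\gamma_{n-1}d^{3/2}}{40M}-\frac{12\,\delta d}{\sqrt M}\ \ge\ \frac{\delta d}{\sqrt M}.$$
Thus $q_{n-1}=O(1/d)$ for $v_{n-1}=\delta d/\sqrt M$.

**Step 4: the remaining dates.** The strata with clock $0,\dots,n-2$ carry ordinary affine regressions. Hence (4.5) applies for $1\le t\le n-2$. Since $d^n\le M$, the minimum with $1$ is never active. We obtain
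$$v_1=\delta\,20^{2-n}\sqrt{d^n/M},\qquad q_1=O_N(1/d).$$
A root index is synchronized with probability $1/N$, and all responses at date $0$ are nonnegative. Therefore
$$\mathbb E\bar s\ge v_1\big(1/N-\mathbb P(\Omega^c)-q_1\big).$$
For $d_0$ and $Q$ large, (4.7) gives $\mathbb E|y_0^{(M)}(\xi)|\ge v_1/(2N)$ on every stratum with clock $0$. These strata have total mass $1/N$, so
$$\mathcal E_0\ge\frac{v_1^2}{4N^3}\ge c_N\frac{d^n}{M}.\qquad ∎$$

**Remark 5.2** (One pool of innovations). The same rate is attained by a time-homogeneous chain with i.i.d. innovations, when each restarted path reads its innovations from the first one onward.

To see this, let the chain jump to a new position and flag when its clock is $0$ or $N-1$, and follow $\tau$ otherwise. The clock is incremented at every step. Multiply $g_{N-1}$ by the indicator that the clock of $x_{N-1}$ is $N-1$. The one-step scheme then uses the same $M$ innovations at every date. On the strata whose clock equals the date, its computations are those above, with every index synchronized. The upper bound also applies, because Section 3 does not require the maps $\theta_{i,j}$ to compose.

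## Appendix A. Technical results

### A.1. Proof of Lemma 3.3

Put $\xi_0=x$. Let $H$ be the orthogonal projector of $\mathbb R^{M+1}$ onto $\{(\varphi(\xi_l))_{0\le l\le M}:\varphi\in\mathcal L_k\}$. Then $h=H_{00}$. Set $w_l=H_{0l}/(1-h)$ when $h\le1/2$. Parts (a)–(c) follow the leave-one-out method of [3, 9].

(a) Let $\varphi$ be a fit of $s_1,\dots,s_M$, and put $s_0=\varphi(x)$. Then $\varphi$ is also a fit of $s_0,\dots,s_M$. So $s_0=hs_0+\sum_{l\ge1}H_{0l}s_l$, which is the claim.

(b) Since $H^2=H$, we have $\sum_{l\ge1}H_{0l}^2=h(1-h)$. Hence $\sum_lw_l^2\le2h$. The inequality $h\le h^{(m)}$ follows from the definition of leverage. The projector for the remaining $M$ exchangeable points has trace at most $D$, so $\mathbb Eh^{(m)}\le D/M$. The last two bounds follow from Markov's inequality and from symmetry.

(c) Let $\mathbf f=(f(\xi_l))_{0\le l\le M}$. On $\{h\le1/2\}$,
$$\sum_lw_lf(\xi_l)=\frac{((H-\operatorname{diag}H)\mathbf f)_0}{1-h},\qquad f(\xi_0)-\sum_lw_lf(\xi_l)=\frac{((I-H)\mathbf f)_0}{1-h}.$$
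Both $H$ and $\operatorname{diag}H$ lie between $0$ and $I$, so the two matrices in the numerators have norm at most $1$. By exchangeability, each numerator has second moment at most $\mathbb E|\mathbf f|^2/(M+1)=|f|^2_{\nu_k}$. The second numerator is unchanged if $f$ is replaced by $f-\varphi$ with $\varphi\in\mathcal L_k$.

(d) Put $a_{lm}=w_l(\phi_m-\bar\phi)(\xi_l)$, so that $\sum_ma_{lm}=0$. The design is exchangeable. Hence $\sum_la_{ll}$ has the same law as $\sum_la_{l\varsigma(l)}$, where $\varsigma$ is an independent uniform permutation. Expanding the square, as in [7], gives
$$\mathbb E_\varsigma\Big(\sum_la_{l\varsigma(l)}\Big)^2=\frac1{M-1}\sum_{l,m}a_{lm}^2-\frac1{M(M-1)}\sum_m\Big(\sum_la_{lm}\Big)^2\le\frac{MR^2}{M-1}\sum_lw_l^2 .$$
The right side is at most $4R^2h$, and (b) concludes the proof. ∎

### A.2. Proof of Lemma 4.2

(a) The vectors $\Phi_l$ are isotropic and sub-Gaussian with an absolute constant. By [11, Theorem 5.39], with probability at least $1-2e^{-ct^2}$, all singular values of the matrix with rows $\Phi_1,\dots,\Phi_M$ lie within $C\sqrt{d+1}+t$ of $\sqrt M$. Take $t=\delta\sqrt M/6$.

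(b) Since $\mathbb E|Z|_1=\sqrt3\,d/2$, Hoeffding's inequality gives $|Z|_1\ge d/\sqrt3$ with probability at least $1-e^{-d/18}$. This implies the first claim.

Let $V$ be a sum of $d$ independent uniform signs. Hölder's inequality gives
$$\mathbb E|V|\ge(\mathbb EV^2)^{3/2}(\mathbb EV^4)^{-1/2}\ge\sqrt{d/3}.$$
The signs and moduli of the coordinates of $Z_l$ are independent. So, on $\{|Z|_1\ge d/\sqrt3\}$,
$$\mathbb E[A_l\,\Phi\cdot\Phi_l\mid Z]\ge\frac{\sqrt3}2\,|Z|_1\,\frac{\mathbb EV_+}{d}\ge\frac{\sqrt d}{4\sqrt3}>\frac{\sqrt d}{7}.$$
Given $Z$, the summands are independent and sub-Gaussian with constant $C\sqrt d$. The sub-Gaussian tail bound for their sum gives the second claim.

(c) We may assume that $|u|=1$ and $t\le1/4$. Write $u=(u_0,u')$; the case $u'=0$ is trivial. The variable $Z\cdot u'$ has a symmetric log-concave density and variance $|u'|^2$.

A centered log-concave density on $\mathbb R$ with unit variance is bounded by $1$ [8, Lemma 5.5]. This settles the case $|u'|\ge1/2$. Otherwise $|u_0|-t\ge1/2$. A symmetric unimodal density is at most $1$ outside $(-1/2,1/2)$, so the probability is then at most $2t$.

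(d) Put $r(s)=\frac1M\sum_ls_l\Phi_l$. The value of the fit at $\Phi$ is
$$\Phi^\top\hat\Sigma^{-1}r(s)=\Phi\cdot r(s^*)+\Phi^\top(\hat\Sigma^{-1}-I)r(s^*)+\Phi^\top\hat\Sigma^{-1}r(s-s^*).$$
Least squares is an orthogonal projection, so $|\hat\Sigma^{-1/2}r(s)|\le|s|_M$ for every $s$. Moreover, $\|\hat\Sigma^{-1/2}\|\le\sqrt2$ and $\|(I-\hat\Sigma)\hat\Sigma^{-1/2}\|\le\sqrt2\,\delta$. These bounds control the last two terms as required. ∎
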